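\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{Exa}{Example}[section]

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rhomax}{\rho_{\max}}

\title{A Short Convergence Proof for Packing Ellipsoids with Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The trust-region method of Uhler and Wright for minimizing the largest
overlap in a packing of ellipsoids is revisited. A short,
self-contained proof of its convergence theorem is given, for the same
algorithm and in the same generality. The proof rests on one
inequality: in an overlap problem with positive value, the cost of
every feasible matrix is at least a fixed multiple of its norm.
\end{abstract}

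\section{Introduction} \label{sec:intro}

In a classical packing problem, the objects must have disjoint
interiors. When the container is too small for this, one can ask
instead for an arrangement in which they overlap as little as
possible. Uhler and Wright~\cite{UW} posed this question for
ellipsoids, as a model of chromosome territories in the cell nucleus.
They measure the overlap of a pair by the value of a semidefinite
program, and reduce the largest overlap by a trust-region method in
which only the nearly maximal overlaps are linearized. Their main
result \cite[Theorem~4.6]{UW} states that the iterates accumulate only
at Clarke-stationary points.

The proof in \cite{UW}, which is the only one we know, draws on seven
auxiliary results. Three concern perturbed semidefinite programs
(Lemma~A.1, Theorem~A.2, Lemma~A.3). Two treat the predicted decrease
as a measure of stationarity, by way of the KKT conditions of the
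subproblem (Lemma~4.2, Theorem~4.3). The other two establish a form of
uniform continuity for the overlaps, which can jump to $-\infty$, and
deduce that short steps are accepted (Lemmas~4.4 and 4.5).

Related methods have been analyzed under more regular hypotheses.
Razaviyayn, Hong, and Luo \cite[Theorem~1]{RHL} minimize successive
upper bounds that depend continuously on the iterate and match the
directional derivatives of the objective. Burke and Engle~\cite{BE}
study trust regions for convex functions of smooth maps, and Yurtsever
and Sra \cite[Theorem~4.1]{YS} study successive linearization of
differentiable concave functions. These theorems do not cover the
present method, whose model is neither a global upper bound nor
continuous in the iterate, and whose component functions are nonsmooth
and extended-valued.

In this paper we derive the theorem from the single inequality
\[
\langle C,M \rangle \ge r \|M\|_*,
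\]
where $C$ is the cost matrix of an overlap problem whose value is
bounded away from zero, and $M$ is {\em any} feasible matrix. For
optimal $M$, the inequality bounds the slopes of the models. Because
it holds for the other feasible $M$ too, it also shows that a short
step changes a large overlap only by a factor close to one. The
algorithm selects pairs by the ratio of their overlap to the largest
one, so this is just the estimate needed to accept short steps. One
passage to the limit then completes the proof.

Several of the ideas have earlier sources. The inequality is an
elementary relative of Renegar's bounds on solutions and optimal
values in terms of distance to infeasibility~\cite{Ren}. From
\cite{UW} we keep the observation that an omitted pair cannot become
maximal during a short step, the rescaling of steps by convexity, and
the extraction of convergent dual solutions. Passing to the limit in
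the model at a fixed comparison point is the usual argument for
upper-bound methods; see~\cite{RHL}.

Section~\ref{sec:prob} states the problem and proves the inequality.
Section~\ref{sec:ellipsoid} describes the algorithm, proves the
theorem, and comments on limits with zero overlap.
Section~\ref{sec:discussion} compares the two proofs.

\subsection*{Notation}
We write $\Sn$ for the symmetric $n \times n$ matrices, with $\langle
X,Y \rangle := \mathrm{trace}(XY)$, and $X \succeq 0$ ($X \succ 0$)
when $X$ is positive semidefinite (definite). The trust region is
defined by an arbitrary norm $\|\cdot\|$, with dual norm
$\|\cdot\|_*$. The normal cone $N_\Omega(C)$ of a convex set $\Omega$
consists of all $V$ with $\langle V,C'-C \rangle \le 0$ for every $C'
\in \Omega$. For $f$ Lipschitz near $C$, the Clarke subdifferential
$\partial f(C)$ consists of all $M$ such that
\begin{equation} \label{eq:clarke}
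\langle M,H \rangle \le \limsup_{Y \to C,\; s \downarrow 0}
\frac{f(Y+sH)-f(Y)}{s} \qquad \mbox{for all } H \in \Sn.
\end{equation}

We use two textbook facts. First, a concave function $f$ that is
finite near $C$ is Lipschitz near $C$ and has a supergradient there,
that is, a matrix $M$ with $f(C') \le f(C) + \langle M,C'-C \rangle$
for all $C'$ \cite[Theorems~10.4 and 23.4]{Roc}. Every supergradient
lies in $\partial f(C)$, as one sees by taking $Y=C-sH$ in
\eqref{eq:clarke}. Second, $\min\max=\max\min$ for a bilinear function
on a product of two nonempty compact convex sets in finite dimensions
(the minimax theorem \cite[Corollary~37.3.2]{Roc}).

\section{Problem Description and Preliminaries} \label{sec:prob}

We work in the general setting of \cite[Sections~4.3--4.4]{UW}. The
centers and shapes of the ellipsoids are encoded in a matrix $C$,
which ranges over a nonempty compact convex set $\Omega \subset \Sn$.
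Each pair of ellipsoids has an index $l \in \{1,\dotsc,m\}$, and its
overlap is the value of the semidefinite program
\[
P(l,C): \qquad t^*_l(C) := \inf_{M \in \cM_l} \langle C,M \rangle,
\qquad \cM_l := \{ M \succeq 0 \mid \cA_l M = b_l \}.
\]
Here $\cA_l : \Sn \to \mathbb{R}^{p_l}$ is linear, with adjoint
$\cA_l^*$, and $\cM_l$ is nonempty. The packing problem is
\[
P: \qquad \min_{C \in \Omega} \; t^*(C), \qquad
t^*(C) := \max_{l=1,\dotsc,m} t^*_l(C).
\]
As an infimum of linear functions, each $t^*_l : \Sn \to
[-\infty,\infty)$ is concave and upper semicontinuous. Hence $t^*$ is
upper semicontinuous too. The following hypothesis
\cite[Assumption~2]{UW} is in force throughout.

\begin{assumption} \label{ass}
For every $C \in \Omega$ and every $l$:
\begin{itemize}
\item[(i)] if $t^*_l(C) > -\infty$, then $t^*_l(C) \ge 0$;
\item[(ii)] if $t^*_l(C)>0$, then $C - \cA_l^* \zeta \succ 0$ for some
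  $\zeta \in \mathbb{R}^{p_l}$.
\end{itemize}
\end{assumption}

Call $l$ {\em active} at $C$ if $t^*_l(C)=t^*(C)$. As in \cite{UW}, a
point $\bar{C} \in \Omega$ is {\em Clarke-stationary} for $P$ if there
are a set $I$ of indices active at $\bar{C}$, matrices $\bar{M}_l \in
\partial t^*_l(\bar{C})$, and weights $\mu_l \ge 0$ ($l \in I$) such
that
\begin{equation} \label{eq:stat}
\sum_{l \in I} \mu_l = 1, \qquad
-\sum_{l \in I} \mu_l \bar{M}_l \in N_\Omega(\bar{C}).
\end{equation}
The values $0$ and $-\infty$ both signify absence of overlap. A point
of $\Omega$ with $t^* \le 0$ therefore counts as a global solution,
and hence as stationary. This convention is implicit in the proof of
\cite[Theorem~4.6]{UW}; we return to it in Subsection~\ref{sec:zero}.

The next lemma contains all that we need about semidefinite programs.

\begin{lemma} \label{lem:key}
For each $\epsilon>0$ there is $r>0$ such that the following hold for
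all $l$ and all $C \in \Omega$ with $t^*_l(C) \ge \epsilon$:
\begin{itemize}
\item[(i)] $\langle C,M \rangle \ge r \|M\|_*$ for every $M \in \cM_l$;
\item[(ii)] $t^*_l(C') \ge \theta \, t^*_l(C)$ whenever $\theta \in
  (0,1)$, $C' \in \Sn$, and $\|C'-C\| \le (1-\theta) r$.
\end{itemize}
\end{lemma}
\begin{proof}
There are finitely many indices, so we may fix $l$. The sets
\begin{align*}
U &:= \{ C \in \Omega \mid t^*_l(C) \ge \epsilon \}, \\
V &:= \{ D \succeq 0 \mid \|D\|_*=1, \;
  \cA_l D = \tau b_l \mbox{ for some } \tau \ge 0 \}
\end{align*}
are compact. Let $(C,D) \in U \times V$. If $\tau>0$, then $D/\tau \in
\cM_l$, so $\langle C,D \rangle \ge \tau\epsilon>0$. If $\tau=0$, then
$\langle C,D \rangle = \langle C-\cA_l^*\zeta, D \rangle > 0$, with
$\zeta$ from Assumption~\ref{ass}(ii). By compactness, there is $r>0$
with $\langle C,D \rangle \ge r$ on $U \times V$. Since $M/\|M\|_* \in
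V$ for every nonzero $M \in \cM_l$, this proves (i).

For (ii), we have from (i) that every $M \in \cM_l$ satisfies
\[
\langle C',M \rangle \ge \langle C,M \rangle - (1-\theta) r \|M\|_*
\ge \theta \langle C,M \rangle,
\]
and we take the infimum over $M$.
\end{proof}

In particular, let $C \in \Omega$ and $t^*_l(C)>0$. By (i), the
problem $P(l,C)$ has compact sublevel sets, so it has a solution. By
(ii), $t^*_l$ is finite near $C$. Every solution $M$ is a
supergradient, because $t^*_l(C') \le \langle C',M \rangle$ with
equality at $C'=C$. Thus, at such points,
\begin{equation} \label{eq:sub}
M \mbox{ solves } P(l,C) \quad \Longrightarrow \quad
M \in \partial t^*_l(C).
\end{equation}

\section{Ellipsoid Packing} \label{sec:ellipsoid}

We give a test for stationarity, and then show that the limits of the
algorithm pass it.

\subsection{A Technical Result} \label{sec:tech}

The test says that a point is stationary if it minimizes a
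linearization of $t^*$ taken at that point.

\begin{lemma} \label{lem:test}
Let $\bar{C} \in \Omega$ with $t^*(\bar{C})>0$, and let $\bar{M}_l$
solve $P(l,\bar{C})$ for each $l$ in a nonempty set $\cF$. If
$\max_{l \in \cF} \langle C,\bar{M}_l \rangle \ge t^*(\bar{C})$ for
all $C \in \Omega$, then $\bar{C}$ is Clarke-stationary for $P$.
\end{lemma}
\begin{proof}
The minimax theorem, on the product of $\Omega$ and the unit simplex,
gives a convex combination $\bar{M} = \sum_{l \in \cF} \mu_l
\bar{M}_l$ with
\[
\langle C,\bar{M} \rangle \ge t^*(\bar{C})
\ge \sum_{l \in \cF} \mu_l t^*_l(\bar{C})
= \langle \bar{C},\bar{M} \rangle \qquad \mbox{for all } C \in \Omega.
\]
Hence $-\bar{M} \in N_\Omega(\bar{C})$. At $C=\bar{C}$ equality holds
throughout, so every $l$ with $\mu_l>0$ is active. For these $l$ we
have $\bar{M}_l \in \partial t^*_l(\bar{C})$ by \eqref{eq:sub}.
\end{proof}

\subsection{Algorithm} \label{sec:alg}

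Fix $0<\eta_1<\eta_2<1$. At an iterate $C_k$ with $t^*(C_k)>0$, the
method chooses any index set $\cF_k$ with
\begin{equation} \label{eq:Fk}
\{ l \mid t^*_l(C_k) \ge \eta_2 t^*(C_k) \} \subset \cF_k \subset
\{ l \mid t^*_l(C_k) \ge \eta_1 t^*(C_k) \},
\end{equation}
and any solutions $M^k_l$ of $P(l,C_k)$ for $l \in \cF_k$. Its model
of $t^*$ is
\begin{equation} \label{eq:G}
G_k(C) := \max_{l \in \cF_k} \,
\bigl( t^*_l(C_k) + \langle C-C_k, M^k_l \rangle \bigr)
= \max_{l \in \cF_k} \, \langle C,M^k_l \rangle.
\end{equation}
This function is convex, and $G_k(C_k)=t^*(C_k)$.
Algorithm~\ref{alg} is Algorithm~2 of \cite{UW}, written in terms of
the trial point $C_k^+$ in place of the step $C_k^+-C_k$. The
predicted decrease $\Lambda_k$ is nonnegative, and a successful
iteration never reduces the radius.

\begin{algorithm}[h]
\caption{The Method of Uhler and Wright\label{alg}}
\begin{algorithmic}
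\STATE Fix $0<c_1<c_2<1$, $\;0<\phi_1<1<\phi_2$, $\;0<\rho_0 \le
  \rhomax$, and $C_0 \in \Omega$ with $t^*(C_0)>0$;
\FOR{$k=0,1,2,\dotsc$}
\STATE Form $G_k$ from \eqref{eq:Fk} and \eqref{eq:G};
\STATE Let $C_k^+$ minimize $G_k$ over
  $\{ C \in \Omega \mid \|C-C_k\| \le \rho_k \}$;
\STATE $\Lambda_k \leftarrow t^*(C_k)-G_k(C_k^+)$;
\IF{$C_k^+=C_k$ or $t^*(C_k^+) \le 0$}
\STATE {\bf stop};
\ELSIF{$t^*(C_k^+) \le t^*(C_k) - c_1 \Lambda_k$}
\STATE $C_{k+1} \leftarrow C_k^+$ (the iteration is {\em successful});
\STATE $\rho_{k+1} \leftarrow \min(\phi_2\rho_k,\rhomax)$ if
  $t^*(C_k^+) \le t^*(C_k) - c_2 \Lambda_k$, else
  $\rho_{k+1} \leftarrow \rho_k$;
\ELSE
\STATE $C_{k+1} \leftarrow C_k$ and $\rho_{k+1} \leftarrow \phi_1\rho_k$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see that short steps succeed, we apply Lemma~\ref{lem:key}(ii)
twice: from the iterate to the trial point, and back again.

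\begin{lemma} \label{lem:accept}
Suppose that Algorithm~\ref{alg} does not stop, and that $t^*(C_k) \ge
\bar{t}>0$ for all $k$. Then $\inf_k \rho_k>0$, and infinitely many
iterations are successful.
\end{lemma}
\begin{proof}
Take $r$ from Lemma~\ref{lem:key} with $\epsilon=\eta_1\bar{t}$, and
put $\theta := \sqrt{\eta_2}$ and $\delta := (1-\theta) r$. Suppose
that $\rho_k \le \delta$, and let $l$ be active at $C_k^+$.
Lemma~\ref{lem:key}(ii), applied at $C_k$ to an index active there,
gives
\[
t^*_l(C_k^+) = t^*(C_k^+) \ge \theta \, t^*(C_k) \ge \epsilon.
\]
We may therefore apply it at $C_k^+$ to the index $l$, obtaining
\[
t^*_l(C_k) \ge \theta \, t^*_l(C_k^+) \ge \eta_2 \, t^*(C_k).
\]
So $l \in \cF_k$, and
\[
t^*(C_k^+) = t^*_l(C_k^+) \le \langle C_k^+,M^k_l \rangle
\le G_k(C_k^+) = t^*(C_k)-\Lambda_k.
\]
Thus every iteration with $\rho_k \le \delta$ is successful. Each
failure multiplies the radius by $\phi_1$, so every run of failures
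ends, and $\rho_k \ge \min(\rho_0,\phi_1\delta)$ for all $k$.
\end{proof}

We can now prove the theorem of Uhler and Wright.

\begin{theorem} \label{th:conv}
Under Assumption~\ref{ass}, if Algorithm~\ref{alg} does not stop after
finitely many iterations, then the sequence $\{C_k\}$ has accumulation
points, and each of them is Clarke-stationary for $P$. If moreover
$t^*(C_k) \downarrow 0$, each of them has $t^*=0$ and so is a global
solution of $P$.
\end{theorem}
\begin{proof}
Accumulation points exist because $\Omega$ is compact; let $\bar{C}$
be one. The values $t^*(C_k)$ are positive and nonincreasing, with
limit $\bar{t} \ge 0$. Upper semicontinuity gives $t^*(\bar{C}) \ge
\bar{t}$. If $t^*(\bar{C})>0$, then Lemma~\ref{lem:key}(ii), applied
at $\bar{C}$ to an active index, gives $\bar{t} \ge \theta \,
t^*(\bar{C})$ for every $\theta \in (0,1)$. Hence
$t^*(\bar{C})=\bar{t}$ in all cases. This settles the case
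$\bar{t}=0$.

Let $\bar{t}>0$. By Lemma~\ref{lem:accept}, there is $s \in (0,1]$
with $s \cdot \mathrm{diam}\,\Omega \le \rho_k$ for all $k$. For any
$C \in \Omega$, the point $(1-s)C_k+sC$ is feasible in the $k$th
subproblem, so convexity gives $G_k(C_k^+) \le (1-s) t^*(C_k) + s
G_k(C)$. At each successful iteration, therefore,
\begin{equation} \label{eq:gap}
t^*(C_k) - G_k(C) \le \frac{\Lambda_k}{s}
\le \frac{t^*(C_k)-t^*(C_{k+1})}{c_1 s}
\qquad \mbox{for all } C \in \Omega.
\end{equation}

Failures do not move the iterate, and there are infinitely many
successes, so $C_k \to \bar{C}$ along a subsequence of successful
iterations. By \eqref{eq:Fk} and Lemma~\ref{lem:key}(i) with
$\epsilon=\eta_1\bar{t}$, we have $r\|M^k_l\|_* \le t^*_l(C_k) \le
t^*(C_0)$ for $l \in \cF_k$. We may thus assume that, along the
subsequence, $\cF_k$ is a fixed set $\cF$ and $M^k_l \to \bar{M}_l \in
\cM_l$ for each $l \in \cF$. The inequalities $\langle C_k,M^k_l
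\rangle \le \langle C_k,M \rangle$ for $M \in \cM_l$ pass to the
limit, so $\bar{M}_l$ solves $P(l,\bar{C})$. The right-hand side of
\eqref{eq:gap} tends to zero, so
\[
t^*(\bar{C}) = \bar{t} \le \max_{l \in \cF} \, \langle C,\bar{M}_l \rangle
\qquad \mbox{for all } C \in \Omega.
\]
By Lemma~\ref{lem:test}, $\bar{C}$ is Clarke-stationary.
\end{proof}

If the algorithm does stop, its last trial point is stationary too.
Either $C_k^+$ has no overlap, or $C_k^+=C_k$ is a local, hence
global, minimizer of the convex function $G_k$ on $\Omega$, and
Lemma~\ref{lem:test} applies.

\subsection{Limits with Zero Overlap} \label{sec:zero}

The proof is complete, but we add two observations to show that the
convention of Section~\ref{sec:prob} gives nothing away.

First, condition \eqref{eq:stat} holds at a point $\bar{C} \in \Omega$
with $t^*(\bar{C})=0$ whenever it is meaningful, that is, whenever
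some active $t^*_l$ is finite near $\bar{C}$. Indeed, let $M$ be a
supergradient of this $t^*_l$ at $\bar{C}$. By
Assumption~\ref{ass}(i), $\langle M,C-\bar{C} \rangle \ge t^*_l(C) \ge
0$ for all $C \in \Omega$ near $\bar{C}$. Since $\Omega$ is convex,
$-M \in N_\Omega(\bar{C})$, which is \eqref{eq:stat} with $I=\{l\}$.

Second, the theorem would be false without the convention.

\begin{Exa}
Let $m=1$, $n=2$, $\cM_1 = \{ M \succeq 0 \mid M_{12}=1 \}$, and
\[
\Omega = \{ \mathrm{diag}(x,y) \mid (x-1)^2 \le y \le 4 \}.
\]
Then $t^*(\mathrm{diag}(x,y))$ equals $2\sqrt{xy}$ if $x,y \ge 0$ and
$-\infty$ otherwise, so Assumption~\ref{ass} holds with $\zeta=0$.
Take $\rho_0=\rhomax \ge \mathrm{diam}\,\Omega$. At $C_k =
\mathrm{diag}(1-u_k,u_k^2)$ with $0<u_k \le 1/2$, the model is a
positive multiple of $u_k^2 x + (1-u_k) y$. Its minimizer over
$\Omega$ has the same form as $C_k$, with
\[
u_{k+1} = \frac{u_k^2}{2(1-u_k)} \in (0,u_k/2],
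\]
and the step succeeds because $t^* \le G_k$. Starting from $u_0=1/2$,
the iterates converge to $\mathrm{diag}(1,0)$, where $t^*=0$. But
$t^*$ is not finite in any neighborhood of this point, and it equals
$-\infty$ at $\mathrm{diag}(-1,4) \in \Omega$.
\end{Exa}

\section{Discussion} \label{sec:discussion}

We have obtained the convergence theorem of \cite{UW} from a lower
bound on the cost of feasible matrices. Lemma~\ref{lem:key} supplies
the boundedness and continuity for which \cite{UW} uses its appendix
and its uniform continuity lemma. Overlaps near the jump from $0$ to
$-\infty$ never have to be estimated, because Lemma~\ref{lem:accept}
follows a large overlap back from the trial point, instead of
following the omitted ones forward. Multipliers appear only in the
limit, after the trust region has disappeared. We therefore need
neither KKT conditions for the subproblem nor a limit theorem for the
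predicted decrease, and the Slater condition imposed on $\Omega$ in
\cite{UW} plays no role.

The proof also yields a rate when $\bar{t}>0$. Summing \eqref{eq:gap},
as in \cite[Lemma~2.1]{YS}, shows that the smallest of the gaps
$t^*(C_k) - \min_\Omega G_k$ over the first $K$ successful iterations
is at most $(t^*(C_0)-\bar{t})/(c_1 s K)$.

\end{document}
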